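# Simultaneous Optimization of Convex Risk Measures: All Mean-Semideviation Models from One Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-semideviation risk measures of order $p$ are indexed by a function, the *risk regularizer*. We ask how much data is needed if this function is chosen *after* the data are seen. That is, one sample must yield $\epsilon$-optimal decisions for all regularizers at once, with probability $1-\delta$. For bounded, convex, Lipschitz costs in arbitrary dimension, we show that the answer is
$$\epsilon^{-2}\log\frac1\delta+\epsilon^{-p}\log\frac1{\epsilon\delta},$$
up to constants depending only on $p$. In particular:

- For $p<2$, the whole infinite-dimensional family needs no more samples, in order, than the risk-neutral problem alone.
- For $p\ge2$, postponing the choice has a price. For $p>2$ and fixed $\delta$, the price is exactly a factor $\log(1/\epsilon)$.
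- Oracle calls cannot be shared in the same way. A method that stops evaluating the cost before the regularizer is announced needs $\exp(\Omega(\epsilon^{-1/2}))$ evaluations.

The upper bound is attained by reshuffling the stored sample and running one primal-dual subgradient pass. Its proof rests on a localized chaining inequality.

**Keywords.** Risk-Averse Optimization, Mean-Semideviation, Risk Regularizers, Sample Complexity, Generic Chaining, Sampling Without Replacement.

## 1 Introduction

Kalogerias and Powell [KP18] introduced the convex risk measures
$$\rho_R(Z)=\mathbb EZ+\|R(Z-\mathbb EZ)\|_{\mathcal L_p},$$
where the risk regularizer $R$ is convex, nonnegative, nondecreasing and nonexpansive. They showed that, up to two constants, regularizers are antiderivatives of distribution functions. They also gave a recursive method, $\textit{MESSAGE}^p$, for minimizing $\rho_R$ of a convex random cost when $R$ is fixed.

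A choice this rich is hard to make in advance. One would rather try several shapes on the available data, inspect the resulting decisions, and then settle on one. The final $R$ then depends on the sample, and guarantees for a fixed $R$ no longer apply. This raises the question studied here: *what is the statistical cost of being free to choose the regularizer?* Our contributions are the following.

1. We determine the minimax sample complexity of solving all mean-semideviation problems of order $p$ simultaneously, for every $p\in[1,\infty)$ (Theorems 1 and 2). The bounds are dimension-free and match in both accuracy and confidence, with no logarithmic gap.
2. We introduce the $\textit{REPLAY}^p$ algorithm, which attains this complexity. It requires no smoothness, no density, and no positive lower bound on the regularizer.
3. We show that exponentially many oracle calls are necessary if all of them must precede the choice of $R$ (Theorem 3).

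### 1.1 Choosing the Regularizer After the Data

At accuracy $\epsilon$ there are $\exp(\Theta(\epsilon^{-1/2}))$ distinguishable regularizers. A union bound therefore multiplies the sample size for one regularizer by $\epsilon^{-1/2}$, which gives $\epsilon^{-5/2}$ already for $p=1$. The proof of Theorem 3 shows that this many regularizers really can call for well-separated decisions. Nevertheless, the polynomial loss can be avoided for every $p$.

***Relation to the Literature:*** For the single regularizer $(\cdot)_+$, Zhang and Lan [ZL20] obtain complexity $O(\epsilon^{-2})$ when $p=1$. For $p>1$, Jia, Lan and Zhang [JLZ24] obtain $\widetilde O(\epsilon^{-2p})$ in the worst case. They work under moment conditions, and their lower bound refers to that setting; our costs are bounded and Lipschitz. The exponent $\max\{2,p\}$ is familiar from Cressie–Read robust optimization [DN21].

Guarantees holding simultaneously over many risk functionals were obtained by Leqi et al. [LHLA22], and over many scalarizations by Súkeník and Lampert [SL22]. Both go through uniform convergence. For convex Lipschitz costs on $\mathbb R^N$, uniform convergence needs $\Omega(N/\epsilon^2)$ samples, and arbitrary empirical minimizers need $\widetilde\Theta(N/\epsilon+1/\epsilon^2)$, even when $R=0$ [SSSS09, F16, CLY23]. These routes cannot give dimension-free bounds.

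### 1.2 Reusing a Sample by Reshuffling

We split each loss into its tangent at an optimal solution and a nonnegative remainder. The remainders have small variance, so they tolerate a union bound over regularizers. The tangents do not, and we control them by chaining. This is possible because the tangents belonging to two nearby regularizers nearly agree *on near-optimal decisions*, although they may be unrelated elsewhere. Reshuffling reduces the tangent error along a whole trajectory to the tangent error at its average.

***Relation to the Literature:*** The lifted form of Section 3.2 is that of [JLZ24], written for a general regularizer. The split into tangent and remainder comes from Carmon, Livni and Yehudayoff [CLY23], who treat a single expectation. Lemma 4 is in the spirit of Shamir's analysis of sampling without replacement [S16]. Proposition 1 localizes a chaos bound of Krahmer, Mendelson and Rauhut [KMR14], and its proof uses van Handel's interpolation method and contraction principle [vH18].

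### *Organization of the Paper*

Section 2 fixes the setting. Section 3 studies the class of all mean-semideviation models. Section 4 presents the algorithm, its analysis and the lower bounds, and Section 5 concludes. The longer proofs are in Section 6 (Appendix).

### *Notation & Definitions*

We fix $p\in[1,\infty)$ and put $1/q=1-1/p$ and $0^0=1$. The letters $c,C$ denote positive constants that depend only on $p$ and may change between occurrences. The Euclidean norm is $\|\cdot\|$, and $\Pi$ is Euclidean projection. The sample $W_1,\dots,W_n$ is IID with law $P$ and empirical measure $P_n$. We write $Pf=\int f\,dP$, and $\|\cdot\|_p$ for the $\mathcal L_p(P)$ norm. The argument $w$ is often suppressed. An overline denotes an average over the index $i$.

## 2 Problem Setting & Preliminaries

**Assumption 1 (Normalized Costs).** The set $\mathcal X$ is a nonempty compact convex subset of the unit ball of $\mathbb R^N$. The cost $F(x,w)$ is Borel in $w$, convex and $1$-Lipschitz in $x\in\mathbb R^N$, and lies in $[0,1/2]$ for $x\in\mathcal X$. A measurable subgradient selection $\nabla F$ is fixed.

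Let $\mathfrak R$ be the set of all convex, nonnegative, nondecreasing, $1$-Lipschitz functions $R:\mathbb R\to\mathbb R$ with $R(0)\le1/2$. Only their values on $I=[-1/2,1/2]$ matter, and there $R\le1$. Other bounds on the cost and on $R(0)$ reduce to these by rescaling. The penalty multiplier of [KP18], which lies in $[0,1]$, is absorbed into $R$. Put
$$m(x)=PF(x),\qquad \phi_R(x)=m(x)+\|R(F(x)-m(x))\|_p,\qquad \phi_R^*=\min_{\mathcal X}\phi_R .$$
Define $\widehat\phi_R$ and $\widehat\phi_R^*$ in the same way from $P_n$. By [KP18, Theorem 1], $\rho_R$ is convex and monotone, so $\phi_R$ is convex.

**Definition 1 (Simultaneous Sample Complexity).** Let $n_p(\epsilon,\delta)$ be the least $n$ with the following property. For all $N,\mathcal X,F$ as in Assumption 1, there is a rule $(R,W_1,\dots,W_n)\mapsto\widehat x_R\in\mathcal X$ such that, for every $P$, with probability at least $1-\delta$,
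$$\phi_R(\widehat x_R)\le\phi_R^*+\epsilon\qquad\text{for all }R\in\mathfrak R .$$

Besides textbook facts, we use three published results.

**(T1)** [B76]. For $\eta\in(0,1]$, the convex functions on $[0,1]$ whose absolute values and Lipschitz constants are at most $2e$ can be partitioned into $\exp(C\eta^{-1/2})$ classes of sup-norm diameter at most $\eta$.

**(T2)** (Talagrand's inequality [B02]). Suppose $|f|\le b$ and $P|f|\le D$ on a separable class of functions. With probability at least $1-e^{-z}$,
$$\sup_f|(P_n-P)f|\le2\,\mathbb E\sup_f|(P_n-P)f|+C\sqrt{bDz/n}+Cbz/n .$$

**(T3)** ([vH18, Theorem 3.1], combined with the generic chaining bound [T14]). There is an absolute constant $a_0\in(0,1]$ with the following property. Let $T\subset\mathbb R^n$ be finite and let $\mathsf s_k:T\to[0,\infty)$. Suppose that, for each $k\ge0$, every nonempty $A\subseteq T$ is covered by fewer than $2^{2^k}$ balls of radius $2a_0\operatorname{diam}A+\max_A\mathsf s_k$. Then, for a vector $\boldsymbol\xi$ of independent fair signs,
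$$\mathbb E\max_{\mathbf t\in T}|\langle\boldsymbol\xi,\mathbf t\rangle|\le C\max_T\|\mathbf t\|+C\max_T\sum_k2^{k/2}\mathsf s_k(\mathbf t).$$

## 3 The Class of All Mean-Semideviation Models

### 3.1 Counting Regularizers at a Given Scale

If the semideviation is of size $\sigma$, then accuracy $\epsilon$ requires knowing $R+\sigma$ only to *relative* precision $\epsilon/\sigma$. We therefore use the distance
$$d_\sigma(R,\widetilde R)=\sup_I\big|\log(R+\sigma)-\log(\widetilde R+\sigma)\big| .$$
Note that $d_\sigma(R,\widetilde R)\le\eta\le1$ implies $|R-\widetilde R|\le2\eta(R+\sigma)$ on $I$.

**Lemma 1 (Covering at Relative Precision).** *For $\sigma,\eta\in(0,1]$, the set $\mathfrak R$ can be partitioned into at most $\exp(C\eta^{-1/2}\log(e/\sigma))$ classes of $d_\sigma$-diameter at most $\eta$.*

*Proof.* See Section 6.1. ∎

From here through Section 4.2, $\epsilon\le1/2$ is a power of two. The set of *scales* is $\mathsf S=\{\epsilon,2\epsilon,4\epsilon,\dots,1\}$ if $p>1$, and $\mathsf S=\{1\}$ if $p=1$. For each $\sigma\in\mathsf S$, fix the partition of Lemma 1 with $\eta=\epsilon/\sigma$. Let $R^\sigma$ be the pointwise supremum of the class containing $R$. Then $R^\sigma\in\mathfrak R$, and
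$$R\le R^\sigma\le R+2(\epsilon/\sigma)(R+\sigma)\quad\text{on }I.\tag{1}$$
Let $\Theta=\{(R^\sigma,\sigma):R\in\mathfrak R,\ \sigma\in\mathsf S\}$. This is a finite set, whose elements we write as $\theta=(Q,\sigma)$.

For $\tau\in\mathsf S$, put $L_\tau=\log(e/\tau)$ and $H_\tau=L_\tau\sqrt{\tau/\epsilon}$. The analysis uses the size of $\Theta$ only through the following facts.

- **L1.** $L_\tau\ge1$ and $\sum_{\tau\in\mathsf S}e^{-L_\tau}\le C$.
- **L2.** For $\eta\le1$, the regularizers in $\Theta$ split into $\exp(CL_\tau\eta^{-1/2})$ classes of $d_\tau$-diameter at most $\eta$. They also split into $\exp(C\eta^{-1/2})$ classes of sup-norm diameter at most $\eta$ on $I$.
- **L3.** $\log\#\{\theta:\sigma\le\tau\}\le CH_\tau$ and $\log|\Theta|\le C\epsilon^{-1/2}$.

Here L1 is immediate and L2 is Lemma 1. For L3, combine Lemma 1 with $\sqrt\sigma L_\sigma\le C\sqrt\tau L_\tau$ for $\sigma\le\tau$.

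### 3.2 Mean-Semideviations in Lifted Form

For $\theta=(Q,\sigma)$ and $u=(x,y,s)$ with $s>0$, define
$$\ell_\theta(u,w)=\frac{Q(F(x,w)-y)^p}{p\,s^{p-1}},\qquad a_\theta(u,w)=y+\frac sq+\ell_\theta(u,w),\qquad v_\theta(u)=Pa_\theta(u)+(m(x)-y)_+ .$$
These functions are convex in $u$, because $r^p/s^{p-1}$ is jointly convex and nondecreasing in $r\ge0$. Let
$$h_\sigma(r)=\min_{s\ge\sigma}\Big\{\frac{r^p}{ps^{p-1}}+\frac sq\Big\}.$$
The minimum is attained at $s=\max\{r,\sigma\}$. Hence $r\le h_\sigma(r)\le\max\{r,\sigma\}$, and $h_\sigma(r)$ is nondecreasing and $1$-Lipschitz in each of $r$ and $\sigma$. For $p=1$ we have $h_\sigma(r)=r$.

**Lemma 2 (Lifting).** *Let $r_\theta(x)=\|Q(F(x)-m(x))\|_p$. Then*
$$\phi_\theta(x):=\min_{y\in\mathbb R,\ s\ge\sigma}v_\theta(x,y,s)=m(x)+h_\sigma(r_\theta(x)),$$
*with the minimum attained at $y=m(x)$, $s=\max\{r_\theta(x),\sigma\}$. In particular, $\phi_\theta$ is convex, and $\phi_\theta\ge\phi_R$ if $Q=R^\sigma$. The same holds with $P_n$ in place of $P$.*

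*Proof.* Minimizing over $s$ leaves $\max\{y,m(x)\}+h_\sigma(\|Q(F(x)-y)\|_p)$. The second term is nonincreasing and $1$-Lipschitz in $y$, so $y=m(x)$ is optimal. ∎

### 3.3 Tangents and Remainders

Let $x_\theta$ minimize $\phi_\theta$ on $\mathcal X$, with value $\phi_\theta^*$. Let $u_\theta=(x_\theta,y_\theta,s_\theta)$ be the corresponding point of Lemma 2, so that $\sigma\le s_\theta\le1$. Put
$$U_\theta=\mathcal X\times[0,\tfrac12]\times[\sigma,\infty),\qquad e_\theta=v_\theta-\phi_\theta^*,\qquad \varrho_\theta=Q(F(x_\theta)-y_\theta)/s_\theta .$$
Then $P\varrho_\theta^p\le1$ and $s_\theta\varrho_\theta\le1$. None of these objects depends on the sample.

**Lemma 3 (Remainders Are Small Near Optimality).** *There exist $\lambda_\theta\in[0,1]$ and measurable $g(w)\in\partial F(x_\theta,w)$ and $\zeta(w)\in[0,\varrho_\theta(w)^{p-1}]$ with the following properties. Define the tangents*
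$$\Lambda^F_\theta(x)=F(x_\theta)+\langle g,x-x_\theta\rangle,$$
$$\Lambda^\ell_\theta(u)=\ell_\theta(u_\theta)+\zeta\big(\langle g,x-x_\theta\rangle-(y-y_\theta)\big)-\frac{\varrho_\theta^p}{q}(s-s_\theta).$$
*The remainders $B^F_\theta=F-\Lambda^F_\theta$ and $B^\ell_\theta=\ell_\theta-\Lambda^\ell_\theta$ are nonnegative. For any finite sequence $u_i=(x_i,y_i,s_i)\in U_\theta$, put*
$$\mathsf e=\overline{Pa_\theta(u_i)}+\big(\overline{m(x_i)-y_i}\big)_+-\phi_\theta^* .$$
*Then, reading the minimum below as $0$ if $\lambda_\theta=0$,*
$$\overline{PB^\ell_\theta(u_i)}\le\mathsf e,\qquad \overline{PB^F_\theta(x_i)}\le2\mathsf e+C\min\{\lambda_\theta,\mathsf e/\lambda_\theta\}\le2\mathsf e+C\sqrt{\mathsf e}.\tag{2}$$

*Proof.* See Section 6.2. ∎

For $\tau\in\mathsf S$, let $\Theta_\tau=\{\theta:\tau\le s_\theta<2\tau\}$. These sets partition $\Theta$, and $\sigma\le\tau$ on $\Theta_\tau$. For $\theta\in\Theta_\tau$ we can write
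$$\Lambda_\theta^\ell(u,w)=\big\langle\mathbf g_\theta(w),\tfrac17(1,x,y,s/\tau)\big\rangle,\qquad\|\mathbf g_\theta\|\le C\varrho_\theta^{p-1}.\tag{3}$$
The bound uses $\ell_\theta(u_\theta)=s_\theta\varrho_\theta^p/p$ and $s_\theta\varrho_\theta\le1$. The second vector in (3) lies in the unit ball when $u\in U_\theta$ and $s\le6\tau$. Moreover,
$$\varrho_\theta^{p-1}\le b_\tau:=\tau^{1-p},\qquad P\varrho_\theta^{2p-2}\le G_\tau^2:=\max\{1,\tau^{2-p}\}.\tag{4}$$
Likewise, $\Lambda^F_\theta$ is a linear function of $\frac12(1,x)$ whose coefficient vector has norm at most $C$.

## 4 The $\textit{REPLAY}^p$ Algorithm

### 4.1 Description

The algorithm solves the empirical problem only to read off the size of the semideviation. It discards the empirical decision, which may overfit. Set $\alpha=2^{-p-1}q^{-1}\epsilon^{\max\{1,p-1\}}$ if $p>1$, and $\alpha=\epsilon$ if $p=1$.

> **Algorithm 1: $\textit{REPLAY}^p$**
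>
> **Input:** the stored sample, and any $R\in\mathfrak R$.
>
> 1. **Calibrate.** Let $\widetilde x$ minimize $\widehat\phi_R$, and put $\widetilde y=P_nF(\widetilde x)$ and $\widetilde r=\widehat\phi_R^*-\widetilde y$. If $p>1$, let $s$ be the least positive multiple of $\epsilon$ with $s\ge\widetilde r$. If $p=1$, let $s=1$.
> 2. **Round.** Take $\sigma\in\mathsf S$ with $\sigma\le s<2\sigma$. Put $Q=R^\sigma$ and $\theta=(Q,\sigma)$.
> 3. **Reshuffle.** Draw a fresh uniform permutation $\pi$ of $\{1,\dots,n\}$.
> 4. **Replay.** Start from a fixed $x_1\in\mathcal X$ and $y_1=\lambda_1=0$. For $i=1,\dots,n$, compute
> $$\Delta_i=F(x_i,W_{\pi(i)})-y_i,\qquad\zeta_i=(Q(\Delta_i)/s)^{p-1}Q'_+(\Delta_i),$$
> $$x_{i+1}=\Pi_{\mathcal X}\big\{x_i-\alpha(\lambda_i+\zeta_i)\nabla F(x_i,W_{\pi(i)})\big\},$$
> $$y_{i+1}=\Pi_{[0,1/2]}\{y_i-\alpha(1-\lambda_i-\zeta_i)\},\qquad\lambda_{i+1}=\Pi_{[0,1]}\{\lambda_i+\epsilon\Delta_i\}.$$
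>
> **Output:** $x_R^\pi=\overline{x_i}$.

Step 4 depends on $R$ only through the pair $(\theta,s)$. We write $u_i=(x_i,y_i,s+\epsilon)$, and $\mathbb E_\pi$ for expectation over $\pi$ with the sample held fixed.

### 4.2 Sample Complexity Analysis

Let $\delta\le1/8$ and $t=\log(1/\delta)$. Throughout this subsection we assume
$$n\epsilon^2\ge\mathsf K\max_{\tau\in\mathsf S}\tau^{2-p}(L_\tau+t),\tag{5}$$
where $\mathsf K$ is sufficiently large in terms of $p$. The constants $C$ in the proofs do not depend on $\mathsf K$. Since $1\in\mathsf S$ and every scale is at least $\epsilon$, condition (5) gives
$$\frac{t+G_\tau^2+\tau^{2-p}(L_\tau+t)}n\le\frac{3\epsilon^2}{\mathsf K},\qquad\frac{b_\tau(H_\tau+t)}n\le\frac\epsilon{\mathsf K}.\tag{6}$$

#### 4.2.1 The Reshuffled Pass

**Lemma 4 (Reshuffling).** *Let $\mathbf g_1,\dots,\mathbf g_n$ be fixed vectors with mean $\overline{\mathbf g}$ and mean squared norm $S^2$. Let $v_i$ lie in the unit ball and depend only on $\pi(1),\dots,\pi(i-1)$. Then*
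$$\mathbb E_\pi\Big|\frac1n\sum_i\langle\mathbf g_{\pi(i)}-\overline{\mathbf g},v_i\rangle\Big|\le\frac{3S}{\sqrt n}.$$

*Proof.* Let $\mathbf m_i$ be the mean of $\mathbf g_{\pi(i)},\dots,\mathbf g_{\pi(n)}$. The terms $\langle\mathbf g_{\pi(i)}-\mathbf m_i,v_i\rangle$ are martingale differences with second moments at most $S^2$, so they contribute at most $S/\sqrt n$. Also $\mathbb E_\pi\|\mathbf m_i-\overline{\mathbf g}\|^2\le S^2/(n-i+1)$, so the remaining terms contribute at most $2S/\sqrt n$. ∎

**Lemma 5 (Observed Value of the Pass).** *Let $\widehat{\mathsf v}=\overline{a_\theta(u_i,W_{\pi(i)})}+(\overline{\Delta_i})_+$. For every sample and every $R$, we have $\mathbb E_\pi\widehat{\mathsf v}\le\widehat\phi_R^*+C\epsilon$.*

*Proof.* See Section 6.3. ∎

**Lemma 6 (Remainders Along All Trajectories).** *With probability at least $1-\delta/2$, for every pair $(\theta,s)$ that Steps 1 and 2 can produce,*
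$$\mathbb E_\pi\Big(\tfrac78\overline{PB^\ell_\theta(u_i)}-\overline{B^\ell_\theta(u_i,W_{\pi(i)})}\Big)_+\le\epsilon,$$
$$\mathbb E_\pi\Big(\big(1-\tfrac{\sqrt\epsilon}{32}\big)\overline{PB^F_\theta(x_i)}-\overline{B^F_\theta(x_i,W_{\pi(i)})}\Big)_+\le\epsilon .$$

*Proof.* See Section 6.4. ∎

#### 4.2.2 Localized Chaining

A sequence $(\mathcal P_k)_{k\ge0}$ of successively finer partitions of a finite index set is *admissible* if $|\mathcal P_k|\le2^{2^k}$. We write $\mathcal P_k(\theta)$ for the cell containing $\theta$. In the next two results the finite index set is arbitrary, $(\mathcal P_k)$ is admissible, and each $V_\theta$ is a nonempty subset of a Euclidean unit ball.

**Proposition 1 (Localized Chaining).** *Let $A_\theta$ be matrices with Frobenius norm at most $G$. For a cell $\mathcal C$, put*
$$\mathsf D(\mathcal C)=\max_{\theta,\tilde\theta\in\mathcal C}\ \sup_{v\in V_\theta}\|(A_\theta-A_{\tilde\theta})v\| .$$
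*Then, for independent fair signs $\boldsymbol\xi$,*
$$\mathbb E\max_\theta\sup_{v\in V_\theta}|\langle\boldsymbol\xi,A_\theta v\rangle|\le CG+C\max_\theta\sum_k2^{k/2}\mathsf D(\mathcal P_k(\theta)).$$

*Proof.* See Section 6.5. ∎

When every $V_\theta$ is the whole ball, $\mathsf D$ is the operator-norm diameter and the bound follows from [KMR14]. In our application the matrices agree only on the sets $V_\theta$.

**Proposition 2 (Empirical Version).** *Suppose $\mathcal P_{k_*}$ consists of singletons. Let $\mathbf g_\theta(w)$ be measurable, with $\|\mathbf g_\theta\|\le b$ and $P\|\mathbf g_\theta\|^2\le G^2$. Put*
$$D_0=\max_\theta\sup_{v\in V_\theta}P|\langle\mathbf g_\theta,v\rangle|,\qquad D(\mathcal C)=\max_{\theta,\tilde\theta\in\mathcal C}\sup_{v\in V_\theta}P|\langle\mathbf g_\theta-\mathbf g_{\tilde\theta},v\rangle|,$$
*and $\Gamma=\max_\theta\sum_{k<k_*}\sqrt{2^kD(\mathcal P_k(\theta))}$. With probability at least $1-e^{-z}$,*
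$$\max_\theta\sup_{v\in V_\theta}|(P_n-P)\langle\mathbf g_\theta,v\rangle|\le C\Big(\frac G{\sqrt n}+\frac{b(2^{k_*}+z)}n+\sqrt{\frac bn}\big(\Gamma+\sqrt{D_0z}\big)\Big).$$

*Proof.* See Section 6.6. ∎

**Lemma 7 (All Tangents Concentrate).** *With probability at least $1-\delta/2$, the following hold for every $\theta\in\Theta$.*

- *(a) $|(P_n-P)\Lambda^\ell_\theta(u)|\le\frac18(\epsilon+e_\theta(u))$ for all $u\in U_\theta$ with $s\le3s_\theta$.*
- *(b) $|(P_n-P)\Lambda^F_\theta(x)|\le\frac18(\epsilon+\phi_\theta(x)-\phi_\theta^*)$ for all $x\in\mathcal X$.*
- *(c) $P_n\varrho_\theta^{2p-2}\le n\epsilon^2$.*

*Proof.* See Section 6.7. ∎

#### 4.2.3 The Simultaneous Guarantee

**Theorem 1 (Upper Bound | All Regularizers).** *Under Assumption 1 and (5), with probability at least $1-\delta$ over the sample,*
$$\mathbb E_\pi\phi_R(x_R^\pi)\le\phi_R^*+C\epsilon\qquad\text{for all }R\in\mathfrak R .$$
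*Consequently, $n_p(\epsilon,\delta)\le C\big(\epsilon^{-2}\log\frac1\delta+\epsilon^{-p}\log\frac1{\epsilon\delta}\big)$.*

*Proof.* Work on the events of Lemmas 6 and 7, and take any $R$.

*The empirical value is not too large.* Let $r^*$ be the semideviation at a minimizer of $\phi_R$. Let $\sigma_0$ be the largest scale not exceeding $\max\{r^*,\epsilon\}$, or $\sigma_0=1$ if $p=1$. Put $\theta_0=(R^{\sigma_0},\sigma_0)$. Since $r^*<2\sigma_0$, inequality (1) and the properties of $h_{\sigma_0}$ give $\phi_{\theta_0}^*\le\phi_R^*+6\epsilon$. The tangents are exact at $u_{\theta_0}$. Hence Lemma 2 for $P_n$ and Lemma 7(a,b) give
$$\widehat\phi_R^*\le P_na_{\theta_0}(u_{\theta_0})+(P_nF(x_{\theta_0})-y_{\theta_0})_+\le\phi_R^*+7\epsilon.\tag{7}$$

*The pass does not overfit.* Let $(\theta,s)$ be the pair chosen by the algorithm, and put
$$\mathsf v=\overline{Pa_\theta(u_i)}+\big(\overline{m(x_i)-y_i}\big)_+,\qquad\mathsf e=\mathsf v-\phi_\theta^*,\qquad\overline u=\overline{u_i}.$$
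Convexity and Lemma 2 give $\phi_R(x_R^\pi)\le\phi_\theta(x_R^\pi)\le v_\theta(\overline u)\le\mathsf v$. Also,
$$\mathsf v-\widehat{\mathsf v}\le\overline{P\ell_\theta(u_i)-\ell_\theta(u_i,W_{\pi(i)})}+\Big(\overline{m(x_i)-F(x_i,W_{\pi(i)})}\Big)_+ .$$
Split $\ell_\theta$ and $F$ into tangent and remainder. Each of the four resulting averages is at most $\mathsf e/8$ plus a nonnegative term of $\pi$-expectation at most $C\epsilon$:

- The tangent of $\ell_\theta$ contributes $(P-P_n)\Lambda_\theta^\ell(\overline u)+\overline{P_n\Lambda^\ell_\theta(u_i)-\Lambda^\ell_\theta(u_i,W_{\pi(i)})}$. Lemma 7(a) bounds the first term, since $s+\epsilon\le3\sigma\le3s_\theta$. Lemma 4, with (3) and Lemma 7(c), bounds the second.
- The tangent of $F$ is handled in the same way, by Lemmas 7(b) and 4.
- For the remainder of $\ell_\theta$, use Lemma 6 and the first bound in (2).
- For the remainder of $F$, use Lemma 6, the second bound in (2), and $\frac{\sqrt\epsilon}{32}(2\mathsf e+C\sqrt{\mathsf e})\le\mathsf e/8+C\epsilon$.

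Thus $\mathsf v-\widehat{\mathsf v}\le\mathsf e/2+Y$ with $\mathbb E_\pi Y\le C\epsilon$. Since $\mathsf e\le\mathsf v-\phi_R^*$, we obtain
$$\phi_R(x_R^\pi)-\phi_R^*\le\mathsf v-\phi_R^*\le2(\widehat{\mathsf v}-\phi_R^*+Y).$$
Lemma 5 and (7) now prove the first claim.

For the second claim, use the rule $\widehat x_R=\mathbb E_\pi x_R^\pi$ and the convexity of $\phi_R$, with $\epsilon$ reduced by a constant factor. The maximum in (5) is at most $Ct$ if $p<2$, and equals $\epsilon^{2-p}(\log(e/\epsilon)+t)$ if $p\ge2$. ∎

### 4.3 Optimality, and Comparison with a Fixed Regularizer

**Theorem 2 (Lower Bound | All Regularizers).** *For all sufficiently small $\epsilon$ and all $\delta\le1/8$,*
$$n_p(\epsilon,\delta)\ge c\Big(\epsilon^{-2}\log\frac1\delta+\epsilon^{-p}\log\frac1{\epsilon\delta}\Big).$$
*The second term is already forced by the regularizers $(\cdot-\kappa)_+$, in dimension $O(\epsilon^{-1/2})$.*

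*Proof.* See Section 6.8. ∎

**Corollary 1 (Benchmark | One Regularizer).** *If $R$ is fixed in advance, then $C\epsilon^{-p}\log(1/\delta)$ samples suffice for $p>2$, and this order is necessary for the worst $R$. For $p=2$, $C\epsilon^{-2}(\log\log(1/\epsilon)+\log(1/\delta))$ samples suffice.*

*Proof.* Omit the rounding, so that $\Theta=\{(R,\sigma):\sigma\in\mathsf S\}$. Then L1–L3 hold with $L_\tau=\log(e\tau/\epsilon)$, and also with $L_\tau=\log(e|\mathsf S|)$. Apply the proof of Theorem 1, using the first choice in (5) for $p>2$ and the second for $p=2$. Necessity is shown at the end of Section 6.8. ∎

At fixed confidence, postponing the choice of $R$ therefore costs only a constant factor if and only if $p<2$.

### 4.4 Oracle Calls Cannot Be Shared

Algorithm 1 stores the sample and evaluates $F$ after $R$ is known. In the setting of [KP18], $F$ is unknown, and an oracle returns $F(x,w)$ and $\nabla F(x,w)$ for $x\in\mathcal X$. One might hope for a single recursive run from which the answer for any $R$ can later be read off. Such a run must be exponentially long.

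**Theorem 3 (Oracle Calls Made in Advance).** *Consider a randomized method that knows $P$, makes at most $T$ adaptive oracle calls, and then specifies $\widehat x_R$ for every $R\in\mathfrak R$. Suppose that, for every problem satisfying Assumption 1, these decisions are all $\epsilon$-optimal with probability at least $3/4$. Then $T\ge\exp(c\epsilon^{-1/2})$ for all sufficiently small $\epsilon$.*

*Proof.* See Section 6.9. ∎

## 5 Conclusion

We have determined the sample complexity of optimizing all mean-semideviation risk measures of a given order from one sample. The freedom to choose the regularizer afterwards is free of charge below order two, and costs at most a logarithm from order two on. Using that freedom efficiently requires access to the cost after the choice is made.

Our upper bound concerns samples, and we make no claim about the running time of the rounding step. At $p=2$ the simultaneous complexity is exact, but our benchmark for one regularizer carries a $\log\log(1/\epsilon)$ term.

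## 6 Appendix: Proofs

### 6.1 Proof of Lemma 1

Let $f=R+\sigma$, so that $\sigma\le f\le2$ on $I$, and let $L=\log(e/\sigma)$. A *pair over* a closed interval $J$ is a point $(z,g)$ with $z\in J$ and $g\in\partial f(z)$. Its *ratio* is $g/f(z)$, which is at most $1/\sigma$. Starting from $I$, bisect an interval $J$ whenever some pair over $J$ has ratio greater than $1/|J|$. This produces a finite binary tree.

We claim that the tree has $O(L)$ leaves. Let $J$ be the parent of a leaf, with $|J|=2^{-j}$. Some pair over $J$ has ratio above $2^j$, and some pair has ratio at most $2^{j+1}$. The graph of $\partial f$ over $J$ is connected, so some pair $(z,g)$ has ratio in $[2^j,2^{j+1}]$. For this pair, $\sigma\le g\le1$. Label $J$ by
$$(a,b)=(\lfloor\log_2f(z)\rfloor,\lfloor\log_2g\rfloor).$$
Both coordinates are nondecreasing along the graph, so only $O(L)$ labels occur.

A label nearly determines $j$, since $|j-(b-a)|\le2$. If $z<z'$ carry the same label, then $2^a\ge f(z')-f(z)\ge2^b(z'-z)$, so $z'-z\le4\cdot2^{-j}$. Each label is therefore used by $O(1)$ parents, which proves the claim.

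On a leaf $J=[l,l+|J|]$, the function $\log f$ is $(1/|J|)$-Lipschitz. Put $a_J=\lfloor\log_2f(l)\rfloor$. Then $z\mapsto2^{-a_J}f(l+z|J|)$ is convex on $[0,1]$, takes values in $[1,2e]$, and is $2e$-Lipschitz.

Classify $f$ by its tree, by the nondecreasing sequence $(a_J)$, and by the (T1)-class of each rescaled piece. The first two items have $e^{O(L)}$ possible values, and the third has $\exp(O(L\eta^{-1/2}))$. Since $\log$ is $1$-Lipschitz on $[1,\infty)$, each class has $d_\sigma$-diameter at most $\eta$. ∎

### 6.2 Proof of Lemma 3

The point $u_\theta$ minimizes $v_\theta$ on $\mathcal X\times\mathbb R\times[\sigma,\infty)$. So some $\mathbf z\in\partial v_\theta(u_\theta)$ satisfies $\langle\mathbf z,u-u_\theta\rangle\ge0$ on that set. The convex chain rule and the interchange of subdifferential and expectation [SDR14, Chapter 7] give
$$\mathbf z=\Big(P[\lambda g_1+\zeta g_2],\ \ 1-\lambda-P\zeta,\ \ (1-P\varrho_\theta^p)/q\Big).$$
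Here $\lambda\in[0,1]$, the $g_j$ are measurable selections of $\partial F(x_\theta,\cdot)$, and $\zeta$ is a measurable selection of $\varrho_\theta^{p-1}\partial Q(F(x_\theta)-y_\theta)$. Since $y$ is unconstrained, $P\zeta=1-\lambda$.

Put $\lambda_\theta=\lambda$ and $g=(\lambda g_1+\zeta g_2)/(\lambda+\zeta)$, with $g=g_1$ where the denominator vanishes. Then $0\le B^F_\theta\le3$ on $\mathcal X$. Convexity of $(z,s)\mapsto Q(z)^p/(ps^{p-1})$ gives $B^\ell_\theta\ge\zeta B^F_\theta\ge0$. Moreover,
$$Pa_\theta(u)+\lambda(m(x)-y)-\phi_\theta^*=\langle\mathbf z,u-u_\theta\rangle+PB_\theta^\ell(u)+\lambda PB_\theta^F(x).$$
Averaging over the sequence yields
$$\overline{PB_\theta^\ell(u_i)}+\lambda\,\overline{PB_\theta^F(x_i)}\le\mathsf e.\tag{8}$$

Next, $P(\zeta<1/2)\le C\lambda$. For $p=1$, this follows from $\zeta\le1$ and $P(1-\zeta)=\lambda$. For $p>1$, we have $P\zeta^q\le P\varrho_\theta^p\le1$. The function $\zeta^q-1-q(\zeta-1)$ is nonnegative, is at least $c$ where $\zeta<1/2$, and has expectation at most $q\lambda$. The claim follows.

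Splitting according to whether $\zeta\ge1/2$ now gives $\overline{PB^F_\theta(x_i)}\le2\mathsf e+C\lambda$. Together with (8), this proves (2). ∎

### 6.3 Proof of Lemma 5

The $(x,y)$-update is projected subgradient descent on the convex functions
$$f_i(x,y)=a_\theta((x,y,s),W_{\pi(i)})+\lambda_i(F(x,W_{\pi(i)})-y).$$
The subgradients used have squared norm at most $4+4\zeta_i^2$. The usual telescoping of squared distances gives
$$\overline{f_i(x_i,y_i)}\le\overline{f_i(\widetilde x,\widetilde y)}+\frac3{\alpha n}+2\alpha+2\alpha\,\overline{\zeta_i^2}.$$
By (5), $1/(\alpha n)\le C\epsilon$. The same argument for the $\lambda$-update, with comparators $0$ and $1$, gives $(\overline{\Delta_i})_+\le\overline{\lambda_i\Delta_i}+C\epsilon$.

The shift from $s$ to $s+\epsilon$ absorbs the term $2\alpha\zeta_i^2$. To see this, let $p>1$ and $\varrho_i=Q(\Delta_i)/s\le1/\epsilon$. Then $\zeta_i^2\le\epsilon^{-(p-2)_+}(1+\varrho_i^p)$, so $2\alpha\zeta_i^2\le2^{-p}\epsilon(1+\varrho_i^p)/q$. Since $s+\epsilon\le2s$, at $w=W_{\pi(i)}$ we have
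$$a_\theta(x_i,y_i,s)-a_\theta(u_i)=\frac1q\int_s^{s+\epsilon}\Big(\frac{Q(\Delta_i)^p}{z^p}-1\Big)dz\ge\frac\epsilon q(2^{-p}\varrho_i^p-1)\ge2\alpha\zeta_i^2-2\epsilon .$$
For $p=1$, the resulting inequality holds because $\zeta_i\le1$. Combining these bounds,
$$\widehat{\mathsf v}\le P_na_\theta(\widetilde x,\widetilde y,s)+\overline{\lambda_i(F(\widetilde x,W_{\pi(i)})-\widetilde y)}+C\epsilon .$$
By Lemma 4, the middle term has $\pi$-expectation at most $C\epsilon$.

Finally, (1) and $\widetilde r\le s<2\sigma$ show that the $\mathcal L_p(P_n)$ norm of $Q(F(\widetilde x)-\widetilde y)$ is at most $\widetilde r+6\epsilon$. This finishes the case $p=1$. For $p>1$, we have $\epsilon\le s\le\widetilde r+\epsilon$, and so
$$P_na_\theta(\widetilde x,\widetilde y,s)\le\widetilde y+\frac sq+\frac sp\Big(1+\frac{6\epsilon}s\Big)^p\le\widetilde y+s+C\epsilon\le\widehat\phi_R^*+C\epsilon.\qquad∎$$

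### 6.4 Proof of Lemma 6

Fix $(\theta,s)$ and $\pi$. The sequence $W_{\pi(i)}$ is IID, and $u_i$ depends only on its first $i-1$ terms. Let $B$ be either remainder, suppose $0\le B(u_i,\cdot)\le b$, and let $\nu\in(0,1]$. Put
$$Y_\pi=(1-\nu/2)\overline{PB(u_i)}-\overline{B(u_i,W_{\pi(i)})}.$$
Since $e^{-z}\le1-(1-\nu/2)z$ on $[0,\nu]$, successive conditioning gives $\mathbb E\exp(\nu nY_\pi/b)\le1$. Jensen's inequality over $\pi$ then gives
$$\mathbb E\exp\big(\nu n\,\mathbb E_\pi(Y_\pi)_+/b\big)\le2 .$$
Thus $\mathbb E_\pi(Y_\pi)_+\le bz/(\nu n)$ with probability at least $1-2e^{-z}$.

For $B^\ell_\theta$, (3) and (4) allow $b=Cb_\sigma$. Take $\nu=1/4$ and $z=C(H_\sigma+t)$. Each $\theta$ comes with at most $\sigma/\epsilon$ values of $s$, so L3 gives at most $\exp(CH_\sigma)$ pairs at scale $\sigma$. By L1, the total failure probability is at most $\delta/4$. By (6), the resulting bound is $C\epsilon/\mathsf K$.

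For $B^F_\theta$, take $b=3$, $\nu=\sqrt\epsilon/16$ and $z=C(\epsilon^{-1/2}+t)$. By L3, the total failure probability is again at most $\delta/4$. The resulting bound is $C(\epsilon^{-1}+t\epsilon^{-1/2})/n\le C\epsilon/\mathsf K$. ∎

### 6.5 Proof of Proposition 1

We may assume that $G=1$ and that each $V_\theta$ is finite. Let $T=\bigcup_\theta A_\theta V_\theta$, a subset of the unit ball. For each $\mathbf t\in T$, fix a representation $\mathbf t=A_\theta v$ with $v\in V_\theta$. Put $\mathsf D_k(\mathbf t)=\mathsf D(\mathcal P_k(\theta))$ and
$$\mathcal K_k=\operatorname{conv}\bigcup_{\tilde\theta\in\mathcal P_k(\theta)}V_{\tilde\theta}.$$
These sets decrease with $k$ and contain $v$. At every point of $\mathcal K_k$, any two matrices of the cell $\mathcal P_k(\theta)$ give values at most $2\mathsf D_k$ apart.

*Two summable sequences.* Let $z_k$ minimize
$$\psi_{k,\mathbf t}(z)=\|z\|^2+2^{k/2}\|A_\theta z-\mathbf t\|$$
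over $\mathcal K_k$. The minimum value $M_k$ lies in $[0,1]$, since $v$ is feasible. Put $r_k(\mathbf t)=\|A_\theta z_k-\mathbf t\|$. Testing $z_k$ at level $k-1$ gives $M_k-M_{k-1}\ge(1-2^{-1/2})2^{k/2}r_k$. Let $\mu_k(\mathbf t)$ be the $2^k$-th largest singular value of $A_\theta$, or zero if there is none. Telescoping and the Frobenius bound give
$$\sum_k2^{k/2}r_k(\mathbf t)\le5,\qquad\sum_k2^k\mu_k(\mathbf t)^2\le2.\tag{9}$$

*Covering a subset.* Let $A\subseteq T$ have diameter $d$. Take $\mathbf t,\mathbf t'\in A$ whose indices $\theta,\theta'$ share a level-$k$ cell, and let $z_k,z_k'$ be their minimizers. On $\mathcal K_k$, the functions $\psi_{k,\mathbf t}$ and $\psi_{k,\mathbf t'}$ differ by at most $2^{k/2}(d+2\mathsf D_k)$. Strong convexity of both gives
$$\|z_k-z_k'\|^2\le2^{k/2}(d+2\mathsf D_k).$$
The vector $\mathbf t-\mathbf t'$ is within $r_k(\mathbf t)+r_k(\mathbf t')+2\mathsf D_k$ of $A_{\theta'}(z_k-z_k')$. Let $E$ be the span of the leading $2^k$ left singular vectors of $A_{\theta'}$, or of all of them if there are fewer. The distance of $A_{\theta'}(z_k-z_k')$ from $E$ is at most
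$$\mu_k(\mathbf t')\,2^{k/4}\sqrt{d+2\mathsf D_k}\le a_0(d+2\mathsf D_k)+2^{k/2}\mu_k(\mathbf t')^2/a_0 .$$
The projection of $\mathbf t-\mathbf t'$ on $E$ has norm at most $d$. The ball of radius $d$ in $E$ has an $a_0d$-net of size at most $(3/a_0)^{2^k}$.

Fix one $\mathbf t'$ for each cell represented in $A$. We conclude that $A$ is covered by at most $(6/a_0)^{2^k}$ balls of radius
$$2a_0d+3\max_A\big(2r_k+4\mathsf D_k+2^{k/2}\mu_k^2/a_0\big).$$
Choose an absolute integer $j$ with $2^j>\log_2(6/a_0)$. Then (T3) applies with $\mathsf s_{k+j}=3(2r_k+4\mathsf D_k+2^{k/2}\mu_k^2/a_0)$, and with $\mathsf s_k=1$ for $k<j$. The result follows from (9). ∎

### 6.6 Proof of Proposition 2

Let $H=2^{k_*}$, so that there are at most $e^H$ indices. For each ordered pair of indices, put
$$Z_{\theta\tilde\theta}=\sup_{v\in V_\theta}P_n|\langle\mathbf g_\theta-\mathbf g_{\tilde\theta},v\rangle|,$$
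and let $D_{\theta\tilde\theta}$ be the same quantity under $P$. By symmetrization and the Rademacher contraction inequality, the expected supremum of $|P_n-P|$ over the functions in this display is at most $CG/\sqrt n$. Now (T2) and a union bound over pairs show that
$$\Xi:=\max_{\theta,\tilde\theta}(Z_{\theta\tilde\theta}-2D_{\theta\tilde\theta})_+\quad\text{satisfies}\quad\mathbb E\,\Xi\le C\Big(\frac G{\sqrt n}+\frac{bH}n\Big).$$
Similarly, Bernstein's inequality gives $\mathbb E\max_\theta P_n\|\mathbf g_\theta\|^2\le C(G^2+b^2H/n)$.

Condition on the sample, and let $A_\theta$ have rows $\mathbf g_\theta(W_i)/\sqrt n$. Its squared Frobenius norm is $P_n\|\mathbf g_\theta\|^2$. Also $\mathsf D(\mathcal C)^2\le2b(2D(\mathcal C)+\Xi)$, and $\mathsf D$ vanishes on singletons. Symmetrization and Proposition 1 bound the expectation of the supremum in the statement by
$$\frac C{\sqrt n}\Big(G+b\sqrt{H/n}+\sqrt b\,\Gamma+\mathbb E\sqrt{bH\Xi}\Big).$$
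Use $\sqrt{bH\Xi/n}\le bH/n+\Xi$, and apply (T2) once more. ∎

### 6.7 Proof of Lemma 7

We allow failure probability $\delta/6$ for each part.

**Part (a).** Fix $\tau\in\mathsf S$. For $\theta\in\Theta_\tau$, let
$$V_\theta=\{u\in U_\theta:\ e_\theta(u)\le\epsilon,\ \ \tau/2\le s\le4\tau\}.$$
This set contains $u_\theta$. We identify it with a subset of the unit ball through (3).

*Step 1: the semideviation is of order $\tau$.* For $u\in V_\theta$, we claim that $r=\|Q(F(x)-y)\|_p\le C\tau$. This is clear if $p=1$, because then $\tau=1$. Otherwise, suppose $r\ge\tau$. Replacing $s$ by $r$ keeps $u$ in $U_\theta$ and lowers $v_\theta$ by $r^p/(ps^{p-1})+s/q-r$. This amount is at most $\epsilon\le r$. Hence $r^{p-1}\le2ps^{p-1}$, as claimed. With (2), it follows that
$$P|\Lambda_\theta^\ell(u)|\le P\ell_\theta(u)+PB^\ell_\theta(u)\le C\tau .$$

*Step 2: nearby tangents agree.* Let $\theta=(Q,\sigma)$ and $\tilde\theta=(\widetilde Q,\tilde\sigma)$ lie in $\Theta_\tau$, with $d_\tau(Q,\widetilde Q)\le\eta\le1$. Suppose that both or neither of $\sigma,\tilde\sigma$ equal $\tau$. Then $V_\theta\subseteq U_{\tilde\theta}$. We have $|Q^p-\widetilde Q^p|\le C\eta(Q+\tau)^p$ on $I$, so Step 1 gives
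$$P|\ell_\theta(u)-\ell_{\tilde\theta}(u)|\le C\eta\tau\qquad\text{for }u\in V_\theta .$$
Taking $u=u_\theta$, and then exchanging the two indices, shows that $|\phi_\theta^*-\phi_{\tilde\theta}^*|\le C\eta\tau$. Therefore $e_{\tilde\theta}\le\epsilon+C\eta\tau$ on $V_\theta$. Applying (2) to both remainders, we obtain
$$P|\Lambda^\ell_\theta(u)-\Lambda^\ell_{\tilde\theta}(u)|\le C(\epsilon+\eta\tau)\qquad\text{for }u\in V_\theta.\tag{10}$$

*Step 3: chaining.* By L2, split $\Theta_\tau$ into $\exp(CL_\tau)$ groups of $d_\tau$-diameter at most $1$, on each of which the indicator of $\{\sigma=\tau\}$ is constant. Within a group, let $\mathcal P_k$ be the common refinement of as many of the L2-partitions with $\eta=1,\frac14,\frac1{16},\dots$ as admissibility permits. Its cells have $d_\tau$-diameter at most $\min\{1,C(L_\tau2^{-k})^2\}$. By L3, we may switch to singletons at a level $k_*$ with $2^{k_*}\le CH_\tau$. By (10) and $\epsilon\le\tau$,
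$$\Gamma\le C\sum_{k<k_*}2^{k/2}\big(\sqrt\epsilon+\sqrt\tau\min\{1,L_\tau2^{-k}\}\big)\le C\big(\sqrt{\epsilon H_\tau}+\sqrt{\tau L_\tau}\big)\le C\sqrt{\tau L_\tau}.$$

Apply Proposition 2 to each group, with $b=Cb_\tau$, $G=CG_\tau$, $D_0\le C\tau$ and $z=C(L_\tau+t)$. By L1, the failure probabilities over all groups and scales sum to at most $\delta/6$. Outside that event, (6) gives
$$\sup_{V_\theta}|(P_n-P)\Lambda^\ell_\theta|\le C\epsilon/\sqrt{\mathsf K}\le\epsilon/32\qquad\text{for all }\theta .$$

*Step 4: extrapolation.* Let $u\in U_\theta$ have $s\le3s_\theta$, and put $\beta=\epsilon/(2\epsilon+2e_\theta(u))\le1/2$. By convexity, $u_\theta+\beta(u-u_\theta)\in V_\theta$. Since $\Lambda_\theta^\ell$ is affine,
$$|(P_n-P)\Lambda_\theta^\ell(u)|\le\frac2\beta\cdot\frac\epsilon{32}=\frac{\epsilon+e_\theta(u)}8 .$$

**Part (b).** Now let $V_\theta=\{x\in\mathcal X:\phi_\theta(x)\le\phi_\theta^*+\epsilon\}$. By L2, there is an admissible sequence on all of $\Theta$ whose level-$k$ cells satisfy
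$$\sup_I|Q-\widetilde Q|+|\sigma-\tilde\sigma|+|\lambda_\theta-\lambda_{\tilde\theta}|\le C4^{-k}.$$
By L3, we may switch to singletons at a level with $2^{k_*}\le C\epsilon^{-1/2}$. In particular, $\epsilon\le C4^{-k}$ for $k<k_*$.

Within a level-$k$ cell, Lemma 2 gives $|\phi_\theta-\phi_{\tilde\theta}|\le C4^{-k}$. Thus, for $k<k_*$, a point of any $V_\theta$ in the cell is $C4^{-k}$-optimal for every index in the cell. Apply (2) to the one-point sequences given by Lemma 2, and use $|\Lambda_\theta^F-\Lambda_{\tilde\theta}^F|\le B_\theta^F+B_{\tilde\theta}^F$. This yields
$$D(\mathcal P_k(\theta))\le C\big(4^{-k}+\min\{\lambda_\theta,4^{-k}/\lambda_\theta\}\big).$$
Here we used that the multipliers in a cell are either all at most $C4^{-k}$, or all within a factor of two of $\lambda_\theta$. Summing geometric series,
$$\Gamma\le C+C\max_\theta\sum_k\min\{2^k\lambda_\theta,(2^k\lambda_\theta)^{-1}\}^{1/2}\le C .$$
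Proposition 2, with $b,G,D_0\le C$ and $z=Ct$, gives $\sup_{V_\theta}|(P_n-P)\Lambda_\theta^F|\le C\epsilon/\sqrt{\mathsf K}$ for all $\theta$. Extrapolate as in Step 4.

**Part (c).** Use Bernstein's inequality with (4), and a union bound based on L1 and L3. For all $\tau$ and all $\theta\in\Theta_\tau$, this gives
$$P_n\varrho_\theta^{2p-2}\le2G_\tau^2+Cb_\tau^2(H_\tau+t)/n .$$
By (6), the right side is at most $Cn\epsilon^2/\mathsf K$. ∎

### 6.8 Proof of Theorem 2

*The first term.* Take $R=0$, $\mathcal X=[-1,1]$ and $F=(1+xW)/4$, where $W\in\{-1,1\}$ has mean $\pm5\epsilon$. An $\epsilon$-optimal decision reveals the sign of the mean. The two laws have Kullback–Leibler divergence at most $C\epsilon^2$, so the Bretagnolle–Huber inequality gives $n\ge c\epsilon^{-2}\log(1/(4\delta))$.

*The instance for the second term.* For an integer $M\ge2$, put
$$\kappa_j=\frac jM,\qquad\gamma=\frac1{16M^2},\qquad\mu=2(4\gamma)^p\le\frac18,\qquad\varphi(z)=-\frac z4+\frac{z^2}{16}.$$
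A decision is a pair $(z,v)$ with $z\in[0,1]$, $v\in\mathbb R_+^M$ and $\sum_jv_j\le1$. Let $W=(\xi,h_1,\dots,h_M)$ have independent coordinates, where $\xi$ is a fair sign. Each $h_j$ is Bernoulli$(\mu)$, except that $h_{j^*}=0$ for one unknown index $j^*$. The cost is
$$\psi(z,v)+\xi z+8\max_jh_jv_j,\qquad\psi(z,v)=\max_{j\le M}\Big\{\varphi(z)-\frac{(z-\kappa_j)^2}{16}-\gamma v_j\Big\}.$$
Each term in the second maximum is affine, with slope in $z$ between $-1/4$ and $0$. The cost is therefore convex and $10$-Lipschitz, with values in $[-2,9]$.

To meet Assumption 1, halve the decision, add $2$ to the cost, and divide the cost and the thresholds of the regularizers by $22$. This divides all excess risks by $22$, so we work in the unscaled problem. Take $M$ maximal with $\gamma/2>22\epsilon$. Then $M$ is of order $\epsilon^{-1/2}$ and $\mu$ is of order $\epsilon^p$.

*Each regularizer tests one index.* Let $R_k=(\cdot-\kappa_k)_+$ for $k\le M$. Let $Z=\xi z+8\max_jh_jv_j$, so that $\phi_{R_k}=\psi+\rho_{R_k}(Z)$. Keeping only the $k$-th term of $\psi$, and using monotonicity of $\rho_{R_k}$, we have
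$$\psi(z,v)\ge\varphi(\kappa_k)-\tfrac14(z-\kappa_k)_+-\gamma v_k,\qquad\rho_{R_k}(Z)\ge\rho_{R_k}(\xi z)\ge\tfrac12(z-\kappa_k)_+.\tag{11}$$

Suppose $k=j^*$. The decision with $z=\kappa_k$ and $v_k=1$ has value $\varphi(\kappa_k)-\gamma$. By (11), every decision with $v_k\le1/2$ has excess risk at least $\gamma/2$.

Suppose $k\ne j^*$. The decision $(\kappa_k,0)$ has value $\varphi(\kappa_k)$. Let $v_k>1/2$. The variable $\xi z+8h_kv_k\le Z$ has nonnegative mean, and it exceeds that mean by at least $\kappa_k+1$ on the event $\{\xi=h_k=1\}$. Hence $\rho_{R_k}(Z)\ge(\mu/2)^{1/p}=4\gamma$. Averaging this with the second bound in (11), and adding the first, shows that the excess risk is at least $\gamma$.

A successful rule thus identifies $j^*$: it is the only $k$ for which the decision returned for $R_k$ has $v_k>1/2$.

*Identification is hard.* Give $j^*$ the uniform prior. The posterior is uniform on the indices $j$ for which $h_j=0$ in all $n$ observations. Every rule therefore fails with probability at least
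$$\tfrac12\Big(1-\big(1-(1-\mu)^n\big)^{M-1}\Big)\ge\tfrac14\min\{1,(M-1)e^{-2\mu n}\}.$$
For this to be at most $\delta\le1/8$, we need
$$n\ge\frac1{2\mu}\log\frac{M-1}{4\delta}\ge c\,\epsilon^{-p}\log\frac1{\epsilon\delta}.$$

For Corollary 1, use only $R_1$ and let $j^*$ be uniform on $\{1,2\}$. The failure probability is then at least $\frac12(1-\mu)^n$, which forces $n\ge c\epsilon^{-p}\log(1/\delta)$. ∎

### 6.9 Proof of Theorem 3

*Exponentially many optimal decisions.* A decision is a pair $(z,b)\in[0,1]^d\times[-1,1]$. We measure $z$ in the norm $|z|^2=d^{-1}\sum_jz_j^2$. Let $J$ be uniform on $\{1,\dots,d\}$, and let $\xi$ be an independent fair sign. Put $\kappa_j=j/d-(d+1)/(2d)$ and $\gamma=2^{-p-4}\beta/d^2$, where $\beta\in(0,1]$ is chosen below. For $\omega\in\{0,1\}^d$, define
$$F^0=\kappa_J+\frac{\xi z_J}{4d}+\gamma\big(|z-2\cdot\mathbf 1|^2+b^2\big),\qquad R_\omega=1+\frac\beta d\sum_{j:\,\omega_j=0}(\cdot-\kappa_j)_+ .$$
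The centered cost is $\kappa_J+\xi z_J/(4d)$. Its semideviation $\psi(z)$ under $R_\omega$ lies in $[1,2]$, and is convex and continuously differentiable on the cube. Its partial derivatives are
$$\partial_j\psi=\frac{\psi^{1-p}}{8d^2}\Big[(R_\omega^{p-1}R'_{\omega,+})\big(\kappa_j+\tfrac{z_j}{4d}\big)-(R_\omega^{p-1}R'_{\omega,-})\big(\kappa_j-\tfrac{z_j}{4d}\big)\Big].$$

Evaluate this at $z=\omega$. If $\omega_j=0$, the kink at $\kappa_j$ gives $\partial_j\psi\ge2^{1-p}\beta/(8d^3)=4\gamma/d$. If $\omega_j=1$, the two slopes coincide and are at most $\beta$, so $\partial_j\psi\le C\beta^2/d^3$. This is at most $2\gamma/d$ once $\beta$ is small in terms of $p$.

The quadratic term has $j$-th partial derivative in $[-4\gamma/d,-2\gamma/d]$. By the first-order conditions on the cube, $(\omega,0)$ minimizes the objective $\phi^0_\omega$ defined by $F^0$ and $R_\omega$.

*A hidden perturbation.* By the Gilbert–Varshamov bound, there is a set $\Omega\subseteq\{0,1\}^d$ with $|\Omega|\ge e^{d/8}$ and $|\omega-\omega'|\ge1/2$ for distinct members. Let $\chi(z)=(1-16|z|^2)_+^3$, and define
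$$F^{\omega,\pm}=F^0\pm c_0\gamma\,b\,\chi(z-\omega),\qquad\omega\in\Omega .$$
The Hessian of $b\chi$ is bounded by an absolute constant in our norm. So these costs are convex on the decision set for a small absolute $c_0\le1$. They extend to convex Lipschitz functions on the whole space, as suprema of their tangent planes.

To meet Assumption 1, use the coordinates $(z/\sqrt d,b)/2$, shift the costs, and rescale costs and regularizers by an absolute constant. We can then choose $d$ of order $\epsilon^{-1/2}$ so that an unscaled excess risk of $c_0^2\gamma/4$ is not $\epsilon$-optimal.

The objectives for $R_\omega$ are $\phi^\pm=\phi^0_\omega\pm c_0\gamma b\chi(z-\omega)$. Evaluating at $(\omega,\mp c_0/2)$ gives $\min\phi^\pm\le\phi_\omega^0(\omega,0)-c_0^2\gamma/4$. On the other hand, $\phi^++\phi^-\ge2\phi_\omega^0(\omega,0)$ everywhere. Hence no decision is $\epsilon$-optimal for both signs.

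Run the method on $F^0$. The regions $\{|z-\omega|<1/4\}$, $\omega\in\Omega$, are disjoint, so one of them is queried with probability at most $T/|\Omega|$. When it is not queried, the runs on $F^0$, $F^{\omega,+}$ and $F^{\omega,-}$ coincide. The failure probabilities on the last two instances therefore sum to at least $1-T/|\Omega|$. Each is at most $1/4$, so $T\ge e^{d/8}/2$. ∎
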